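# The Aubin Property and Uniqueness of Local Minimizers for Nonlinear Programs: A Sharp Smoothness Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the map $X_{loc}$ of all local minimizers of a canonically perturbed nonlinear program. For global minimizers, Klatte and Kummer showed that the Aubin property and strong Lipschitz stability coincide, with no smoothness hypothesis. We prove the same for $X_{loc}$ if the problem functions belong to $C^{1,1}$. Our main result is that no Hölder class $C^{1,\alpha}$ suffices in all dimensions. For each $\alpha<1$ we construct, in a dimension depending on $\alpha$, an unconstrained $C^{1,\alpha}$ problem with a unique global minimizer and quadratic growth. At this minimizer $X_{loc}$ has the Aubin property, although infinitely many local minimizers accumulate there.

**Key words.** Perturbed local minimizers, Aubin property, strong Lipschitz stability, $C^{1,1}$ optimization, Hölder continuous derivatives.

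**AMS classification.** 90C31, 49J53, 26B35.

## 1 Introduction

We consider the program

$$\mathrm P(a,b):\quad \min\{f(x)-\langle a,x\rangle\mid g(x)\le b\},\qquad p=(a,b)\in\mathbb R^n\times\mathbb R^m. \tag{1}$$

Let $X(p)$, $X_{glob}(p)$ and $X_{loc}(p)$ be its sets of stationary (KKT) solutions, global minimizers and local minimizers. Each point of $X_{loc}(p)$ may have its own radius of minimality.

A multifunction $\Gamma$ has the *Aubin property* at $(0,x^0)$, where $x^0\in\Gamma(0)$, if for some neighborhood $U$ of $x^0$ and some $L$,

$$\Gamma(p)\cap U\subset\Gamma(p')+L\|p'-p\|B\qquad\text{for all }p,p'\text{ near }0. \tag{2}$$

Here $B$ is the closed unit ball, and we put $B(x,r)=x+rB$. The map is *strongly Lipschitz stable* if, in addition, the sets $\Gamma(p)\cap U$ are singletons for suitable $U$.

By Klatte and Kummer [11, Thm. 4.6], the two properties coincide for $X_{glob}$, even for discontinuous data. They can differ for the map $X$ of a $C^{1,1}$ problem [10, Example BE.4]. Our purpose is to find out how far the first statement extends to $X_{loc}$.

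Known results that derive uniqueness from (2) use polyhedrality and differentiability [4], monotonicity ([9], [2, Thm. 2.7]), or properties of the primal-dual map, for which we refer to [6]. The stability theory of local minimizers in [2, 3, 13] works with minimizers over a fixed ball. These are global minimizers of a restricted problem, so they depend monotonically on $a$. The map $X_{loc}$ has no such structure. Drusvyatskiy, Mordukhovich and Nghia [5] asked a related question, in which (2) is imposed on all stationary points near a minimizer. We do not settle that question.

With kinks, a counterexample is immediate. For $f(x)=\operatorname{dist}(x,\{0,1,\frac12,\frac13,\dots\})$, the minimizers $1/k$ do not move under small tilts. For differentiable $f$, however, every minimizer must move when $a$ changes.

Our message is that the borderline in the Hölder scale is exactly $C^{1,1}$, the basic class of [11]. Section 2 proves the equivalence for $C^{1,1}$ problems. Section 3 presents the counterexample for $C^{1,\alpha}$, and Section 4 contains its induction step.

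We borrow three general ideas: path lifting for co-Lipschitz maps [1], corrections on rapidly decreasing scales as in Nash's embedding theorem [14], and the realization of graphs by disjoint thin tubes [12].

## 2 Problems with Lipschitzian Derivatives

**Theorem 2.1** *Let $f,g\in C^{1,1}$, and let $X_{loc}$ have the Aubin property at $(0,x^0)$. Then $X_{loc}$ and $X$ coincide near $(0,x^0)$ and are strongly Lipschitz stable there.* ◇

No constraint qualification is assumed. The essential case is the unconstrained one.

**Lemma 2.2** *Let $De$ be Lipschitz on $\mathbb R^n$ with rank $\Lambda$, and let $M$ be the set of all $x$ that locally minimize $e-\langle De(x),\cdot\rangle$. Let $V$ be open and convex with $M\cap V\ne\emptyset$, and let $\delta,L>0$. Suppose that for all $x\in M\cap V$ and $\|v\|\le\delta$ there is $x'\in M$ with*

$$De(x')=De(x)+v,\qquad\|x'-x\|\le L\|v\|. \tag{3}$$

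*Then $e$ is strongly convex on $V$.* ◇

**Proof.** By compactness, (3) also holds with $S=\operatorname{cl}M$ in place of $M$.

Let $De$ be differentiable at $x\in S\cap V$. By (3), $D^2e(x)$ has an inverse of norm at most $L$. So $x$ is an isolated solution of $De(\cdot)=De(x)$. Applying (3) to points of $M$ that tend to $x$, we find solutions of this equation in $M$ that tend to $x$. Hence $x\in M$, and therefore

$$L^{-1}I\preceq D^2e(x)\preceq\Lambda I. \tag{4}$$

By Rademacher's theorem, it remains to show $V\subset S$. Otherwise some $q\in V\setminus S$ has a nearest point $x$ in $S$ which belongs to $V$. Put $v=q-x$.

The points of nondifferentiability of $De$ form a null set $N$, and $De(N)$ is null as well. By Fubini's theorem there are $a^k\to De(x)$ with $a^k+tv\notin De(N)$ for almost all $t$. Repeated use of (3) with small steps and the Arzelà–Ascoli theorem give curves $x^k(t)\in S\cap V$ on a fixed interval $[0,t_0]$ with

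$$De(x^k(t))=a^k+tv,\qquad\|\dot x^k\|\le L\|v\|,\qquad x^k(0)\to x.$$

By (4), $\langle\dot x^k,v\rangle\ge\|v\|^2/\Lambda$ almost everywhere. Thus

$$\limsup_k\|q-x^k(t)\|^2\le(1-2t/\Lambda+L^2t^2)\|v\|^2.$$

For small $t>0$, this contradicts the choice of $x$. □

**Proof of Theorem 2.1.** Delete the constraints that are inactive at $x^0$. Applying (2) with $p=0$, $a'=0$, $b'=-t(1,\dots,1)$ and $t\downarrow0$ gives a vector $u$ with $Dg_i(x^0)u\le-1$ for all $i$. So the Mangasarian–Fromovitz condition holds.

Let $\varphi_b=f+r\max_i(g_i-b_i)^+$ on a small closed ball around $x^0$, and $\varphi_b=\infty$ outside. Near $x^0$, convex combinations of the $Dg_i$ stay away from zero, multipliers are bounded, and Robinson's error bound [15] holds uniformly. Hence the penalty is exact for fixed large $r$ and all small $p$, cf. [7]. That is, the stationary points and the local minimizers of $\varphi_b-\langle a,\cdot\rangle$ near $x^0$ are those of $\mathrm P(a,b)$.

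The function $\varphi_b+\frac c2\|\cdot\|^2$ is convex for some $c>0$ independent of $b$. Fix $0<\nu<1/c$ and let $e_b$ be the Moreau envelope of $\varphi_b$ with parameter $\nu$, see [16]. Its gradient is Lipschitz, uniformly in $b$, and

$$a\in\partial\varphi_b(x)\iff De_b(x+\nu a)=a.$$

Under this correspondence, $\varphi_b-\langle a,\cdot\rangle$ and $e_b-\langle a,\cdot\rangle$ have the same local minimizers. Indeed, a tilt only translates the envelope and adds an affine function. Further, $e_b\le\varphi_b$ with equality at stationary points, and the proximal map is continuous.

By (2), Lemma 2.2 applies to $e_b$ with constant $L+\nu$, on a ball around $x^0$ that does not depend on small $b$. So $X(p)$ has at most one point near $x^0$. Since $X_{loc}\subset X$ locally, (2) gives existence and the Lipschitz estimate. □

## 3 Problems with Hölder Continuous Derivatives

**Theorem 3.1** *For every $\alpha\in(0,1)$ there are $n$ and a function $f:\mathbb R^n\to\mathbb R$ with locally $\alpha$-Hölder gradient such that, for the problem $\min_x f(x)-\langle a,x\rangle$,*

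*(i) $f(0)=0$ and $f(x)\ge\frac14\|x\|^2$ for all $x$;*

*(ii) $X_{loc}$ has the Aubin property at $(0,0)$;*

*(iii) every neighborhood of $0$ contains infinitely many points of $X_{loc}(0)$.* ◇

We first explain the plan. The function $f$ is the limit of increasing $C^{1,1}$ functions $f_j$. Each $f_j$ is strictly superharmonic outside a Cantor-type set and finitely many balls, called *wells*. On a well it is a strongly convex quadratic.

As $a$ varies, a minimizer may reach the boundary of its well and disappear. We then keep its tangent plane, go on tilting it, and move the point with bounded speed so that the plane stays above the graph at that point. The next function raises the graph almost up to these planes. It does so on thin ridges, which keep different planes apart, and it has new wells on the ridges. These replace the lost minimizers.

### 3.1 Scales and runs

Put $\varepsilon=(1-\alpha)/10$, $\beta=\varepsilon/100$ and $\gamma=\beta\varepsilon/20$. Let $n$ be a multiple of $3$ with $\gamma n\ge100/\varepsilon$. The positive constants $C,c$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $n$ and $\alpha$. The number $\lambda_0>0$ is chosen last and is sufficiently small.

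Let $\lambda_j=\lambda_0^{(1+\varepsilon)^j}$ and $b_j=1+2^{-j}$. With the index $j$ omitted, define

$$\begin{gathered}\omega=\lambda^\gamma,\quad\rho=\lambda^{1-\beta},\quad\kappa=\rho\lambda,\quad h=\kappa/\omega,\quad H=\kappa/\omega^2,\\ \sigma=\omega^2\lambda,\quad w=\omega^3\lambda,\quad\tau=\omega^4\lambda,\quad\vartheta=\omega^5\lambda.\end{gathered}\tag{5}$$

In (14) we fix $\mu\asymp\omega^{12}\lambda^\beta$ and $s=3\rho\mu\asymp\omega^{12}\lambda$. Note that $\mu_j\ge\lambda_{j+1}^\beta$ and $H_{j+1}\ll\lambda_{j+1}^{2-\varepsilon}\ll s_j^2$.

A *state* is a pair $(x,\ell)$ of a point and an affine function. Its *slope* is $a=D\ell$, and its *height* at stage $j$ is $z=\ell(x)-f_j(x)$.

An *input* is a Lipschitz curve $t\mapsto\ell_t$ with $\|\dot a\|\le b_j$. The *rule* of stage $j$ specifies starting states. To each input beginning there it assigns a Lipschitz path, where $x(t)$ depends only on the input up to time $t$. Input and path form a *run* on $[0,t_1]$ if

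$$\|a\|+|\ell_t(0)|\le b_j,\qquad z>0\ \text{ for }t>0,\qquad|d|\le b_j\sqrt z\ \text{ a.e., where }d=\dot\ell_t(x(t)). \tag{6}$$

If (6) ceases to hold, the path stops moving. So a rule has to be described along runs only. The *states of stage $j$* are those that occur in runs. Along a run,

$$\dot z=\langle a-Df_j(x),\dot x\rangle+d.$$

A *passage* from $x'(t)$ to $x''(t)$ is a motion $x=x'+\Theta(t)(x''-x')$. The entries of the diagonal matrix $\Theta$ increase linearly from $0$ to $1$, one after the other. Unless stated otherwise, they do so in the natural order and in equal times.

### 3.2 Ground runs and launches

Let $K$ be the set of reals whose distance from $\sigma_j(\mathbb Z+\frac12)$ is at least $4w_j$ for all $j\ge1$. It is closed and contains $0$. Define

$$P(0)=P'(0)=0,\qquad P''=1\text{ on }K,\qquad P''=-(n+1)\text{ off }K,\qquad f_0(x)=\sum_iP(x_i).$$

The complement of $K$ fills at most the fraction $40\sum_j\omega_j$ of any interval with endpoint $0$. Hence $f_0\ge\frac14\|x\|^2$. Moreover, $\Delta f_0\le-2$ a.e. off $K^n$. Since we shall have $f_j\ge f_0$, all states lie in a fixed bounded set.

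The rule of stage $0$ uses an auxiliary path $x^*$. Put

$$y=a-Df_0(x^*),\qquad z^*=\ell(x^*)-f_0(x^*),\qquad Y=\max\{\|y\|_\infty,\sqrt{z^*}\}.$$

Start with any $x^*\in K^n$, $y=0$ and $z^*>0$. The point $x^*$ rests while $\|y\|_\infty<\sqrt{z^*}$. Otherwise choose $i$ with $|y_i|=Y$, and move $x_i^*$ with velocity $10\operatorname{sign}y_i$ until $|y_i|=Y/2$. Then repeat.

The actual path is a rounded version of $x^*$. Fix a small $c_0>0$ and put $t_0=0$. Let $u_k$ be the largest power of $2$ not exceeding $c_0\sqrt{z^*(t_k)}$, and let $t_{k+1}=t_k+u_k$. Round $a(t_k)$ to $a^k\in u_k\mathbb Z^n$. Round $x^*(t_k)$ to $\xi^k$ as follows: coordinates in $K$ go to a fixed maximal $u_k$-separated subset of $K$, and the others go to $u_k\mathbb Z$. Put

$$A_k(a)=\xi^k+u_k^\beta(a-a^k),\qquad A_{-1}=A_0.$$

During $[t_k,t_{k+1}]$, let $x$ pass from $A_{k-1}(a)$ to $A_k(a)$. We call these runs *ground runs*.

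**Lemma 3.2** *Ground runs satisfy $\|\dot x\|\le C$ and $\|a-Df_0(x)\|\le C\sqrt z$. At least $n-3$ coordinates of $x$ are within $Cz^{(1+\beta)/2}$ of $K$. If $d\ge\frac12\sqrt z$ on $[t',t'']$, then $z(t'')\ge\frac12z(t')$.* ◇

**Proof.** Suppose first that $|\dot\ell(x^*)|\le3\sqrt{z^*}$.

A move of $x_i^*$ ends in $K$. Indeed, off $K$ the number $|y_i|$ grows at a rate of at least $10(n+1)-2$, while $\dot Y\le7$ if $|y_i|<Y$. So $|y_i|-Y/2$ cannot fall to zero there. Consequently, at most one coordinate of $x^*$ lies outside $K$.

If $\|y\|_\infty\ge\sqrt{z^*}$, some coordinate is moving, and

$$\dot z^*\ge5\|y\|_\infty-3\sqrt{z^*}\ge2\|y\|_\infty.$$

Since $\|\dot y\|\le C$, this yields $\|y\|^2\le Cz^*$ at all times. Therefore $\sqrt{z^*}$ is Lipschitz in $t$, and each move lasts at least $c\sqrt{z^*}$.

For small $c_0$ we obtain $u_k\le1$, $u_{k+1}/u_k\in\{\frac12,1,2\}$ and $\|x-x^*\|\le Cu_k$. Hence

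$$z=(1+O(c_0))z^*,\qquad\dot\ell(x^*)=d+O(c_0\sqrt{z^*}).$$

By (6) and continuity, the initial supposition persists. The first two estimates follow.

Each of $\xi^{k-1}$ and $\xi^k$ has at most one coordinate outside $K$, and only one coordinate is in passage. This proves the claim on $K$. The last claim follows from $\dot z^*\ge\dot\ell(x^*)$. □

A *well* is a ball $W=B(o,s_W)$ near which the current function has the form

$$\text{affine function}+\frac{s_W^2}{\mu_W}\Psi\Big(\frac{\|x-o\|}{s_W}\Big),\qquad\Psi'(r)=\begin{cases}r,&r\le1,\\2r^{1-n}-r,&r\ge1.\end{cases}\tag{7}$$

A well created at stage $i$ has $s_W=s_i$ and $\mu_W=\mu_i$.

A *launch* starts at $x^1\in\partial W$ with $\ell_0$ tangent to (7) at $x^1$. Choose a signed coordinate vector $\nu$ with $\langle\nu,x^1-o\rangle\ge s_W/\sqrt n$. With $a_W$ the gradient at $o$, put

$$x(t)=x^1+t\nu+\mu_W(a(t)-a(0))=o+t\nu+\mu_W(a(t)-a_W). \tag{8}$$

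**Lemma 3.3** *As long as (6) holds and the launch stays in a ball around $o$ on which (7) is valid,*

$$\operatorname{dist}(x,W)\asymp t,\qquad z\asymp t^2/\mu_W,\qquad\|a-Df_j(x)\|\le C\sqrt{z/\mu_W}.\qquad◇$$

**Proof.** The first relation follows from (8), since $\mu_W$ is small. The Hessian of (7) has norm $O(1/\mu_W)$. Along the ray $x^1+t\nu$, the second derivative of (7) equals

$$\mu_W^{-1}\big(-1+2r^{-n}(1-n\cos^2\phi)\big)\le-\mu_W^{-1},$$

where $\phi$ is the angle between $\nu$ and the radial direction. So $z_0(t)=(\ell_0-f_j)(x^1+t\nu)\asymp t^2/\mu_W$.

Further, $z(t)=z_0(t)+O(t^2)+\int_0^td$. With $|d|\le2\sqrt z$, this gives first $z\le Ct^2/\mu_W$ and then the lower bound. The gradient estimate follows from the bound on the Hessian. □

### 3.3 The sequence $f_j$ and its limit

**Proposition 3.4** *There are functions $f_j\in C^{1,1}$, increasing finite families of wells, and rules such that the following holds for $j\ge1$.*

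*(A1) $f_j\ge f_{j-1}$, with equality on $K^n$ and near all older wells. No well meets $K^n$. Outside $K^n$ and the wells, $\Delta f_j\le-b_j$ a.e. For $j\ge2$,*

$$f_j-f_{j-1}\le C\lambda_j^{2-3\varepsilon},\qquad\|D^2f_j\|_\infty\le2\|D^2f_{j-1}\|_\infty+C\lambda_j^{-6\varepsilon}.$$

*(A2) The starting states are those of ground runs with height below $h_j/2$, and those of launches from all wells. All paths satisfy $\|\dot x\|_1\le L$, with $L$ independent of $j$.*

*(A3) Within distance $2s_j$ of a well $W$, the function $f_j$ has the form (7). Every state within distance $s_j$ of $W$ belongs to a launch from $W$.*

*(A4) While $z\le s_j^2$, a run is either part of a launch, within distance $s_j/2$ of its well, or part of a ground run with $f_j=f_0$ on $B(x,s_j)$.*

*(A5) All states satisfy $z\le2H_j$, and $\|a-Df_j\|\le\lambda_j^{1-2\beta}$ on $B(x,s_j)$.*

*(A6) If a state $(x,\ell)$ of stage $j-1$ has height at least $2\lambda_j^{2-\varepsilon}$, then some well has an interior point $x'$ with $Df_j(x')=D\ell$ and $\|x'-x\|\le C\lambda_j$.* ◇

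The proposition is proved in Section 4.

**Proof of Theorem 3.1.** Let $\varphi_j=f_j-f_{j-1}$. By (A1), $\|D^2\varphi_j\|_\infty\le C'\lambda_j^{-7\varepsilon}$ with $C'$ independent of $j$. By interpolation, the $\alpha$-Hölder seminorm of $D\varphi_j$ is at most

$$C\|\varphi_j\|_\infty^{(1-\alpha)/2}\|D^2\varphi_j\|_\infty^{(1+\alpha)/2}\le C''\lambda_j^{\varepsilon}.$$

The norms $\|D\varphi_j\|_\infty$ are summable as well. So $f=\lim f_j$ has the required smoothness and satisfies (i). On each well, $f$ equals the quadratic (7).

Let $x\in K^n$ be near $0$. At stage $j$, start a ground run with $x^*=x$ and $z^*=h_j/4$. By (A6), there is an interior point of a well, within $C\sqrt{h_j}$ of $x$, at which $Df$ equals $Df_0(x)$. For $x=0$ this proves (iii). It also shows that, near $0$, the set $K^n$ lies in the closure $S$ of the union of all wells.

Outside $S\cup K^n$ we have $\Delta f\le-1$ in the sense of distributions, so no tilt of $f$ has a local minimizer there. Hence all local minimizers near $0$ lie in $S$. As $Df$ is continuous, (ii) follows once we show

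$$\operatorname{dist}(x,X_{loc}(a'))\le(L+1)\|a'-Df(x)\| \tag{9}$$

for all small $a'$ and all $x$ near $0$ that lie in a well $W$.

Move the slope from $Df(x)$ to $a'$ with unit speed, and follow the solution in $W$, whose speed is $\mu_W\le1$. If it ends in $\operatorname{int}W$, we are done. Otherwise start a run of stage $j$ where it reaches $\partial W$. Let the slope continue to $a'$ and then rest for a small time $\delta>0$. Take $j$ large.

It remains to choose the constant term of the input. At first we require $d=0$, which is an explicit condition by (8). By Lemma 3.3, the height reaches $s_j^2$ within time $Cs_j<\delta$. Afterwards, on short consecutive intervals with left endpoints $t'$, put

$$\dot\ell_t(\xi)=\langle\dot a,\xi-x(t')\rangle+\tfrac34\sqrt{z(t')}.$$

Then $\frac12\sqrt z\le d\le\sqrt z$. By (A4) and Lemmas 3.2 and 3.3, the height stays above $cs_j^2$. So the intervals can be taken of fixed length. The first condition in (6) holds because the initial data and the duration are small.

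We have obtained a run whose final state has slope $a'$ and satisfies the hypothesis of (A6) for $j+1$. Thus (9) holds up to the error $L\delta+C\lambda_{j+1}$. Let $j\to\infty$ and then $\delta\downarrow0$. □

## 4 The Induction Step

Let stage $j-1$ be given. We omit the index $j$ from the scales, write $\bar f=f_{j-1}$, and call the states, runs and wells of stage $j-1$ *old*.

Consider an old state with $z\ge h/8$ and a ball $B(x,C\lambda)$. By (A4), Lemmas 3.2 and 3.3, and $\mu_W\ge\lambda^\beta$, we have on this ball

$$\|a-D\bar f\|\le C\sqrt{z\lambda^{-\beta}}\qquad\text{if }z\le s_{j-1}^2\text{ or }j=1. \tag{10}$$

In the remaining case we use (A5). In all cases,

$$\|a-D\bar f\|\le\lambda^{-3\beta}\sqrt z,\qquad\lambda\|a-D\bar f\|\le C\sqrt\omega\,z. \tag{11}$$

Thus $\ell-\bar f=(1+O(\sqrt\omega))z$ on the ball. Along an old run, the height changes by a factor $1+O(\sqrt\omega)$ in time $C\lambda$. By (A3) and Lemma 3.3, the state has distance at least $c\lambda/\sqrt\omega$ from all old wells.

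### 4.1 Labels and the network

Two states are *$r$-close* if $\|x-x'\|_1\le r\lambda$, $\|a-a'\|\le r\rho$, and $|\ell-\ell'|\le r\kappa$ at both $x$ and $x'$.

Choose a maximal family of old states of height at least $h/4$, no two of which are $1$-close. Its members $u=(x_u,\ell_u)$, with slopes $a_u$, are the *labels*. For each label, fix an old run that ends in it.

Labels are *neighbors* if they are $C_1$-close, where $C_1\ge6$ is determined in Section 4.4. Each label has at most $C$ neighbors, itself included. Let $N_j$ be the largest number of labels in a $\|\cdot\|_1$-ball of radius $4C_1\lambda$.

**Lemma 4.1** $N_j\le\lambda_j^{-6/\varepsilon}$. ◇

The proof uses only the rules of earlier stages and is given in Section 4.5. It is essential that the exponent does not depend on $n$.

Let $k=\lfloor1/\omega\rfloor$, and call the elements of $(\mathbb Z/k\mathbb Z)^{n/3}$ *colors*. By the choice of $n$, there are more than $N_j$ colors. So we can color the labels such that distinct labels with $\|x_u-x_v\|_1\le4C_1\lambda$ have different colors.

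A *grid point* is a point $V\in\sigma(\mathbb Z+\frac12)^n$. Split its coordinates into three consecutive blocks of equal size. Reducing the integers $V_i/\sigma-\frac12$ modulo $k$ gives three colors $c_1,c_2,c_3$. We assign to $V$ the color

$$c_2\ \text{ if }c_1=c_2,\qquad c_3\ \text{ otherwise.} \tag{12}$$

A *vertex* of $u$ is a grid point $V$ with $\|V-x_u\|_1\le2\lambda$ whose three blocks all have the color of $u$. Every $x$ with $\|x-x_u\|_1\le\lambda$ is within $C\omega\lambda$ of a vertex of $u$. Fix a *main vertex* $V_u$ within $C\omega\lambda$ of $x_u$.

For all neighbors $u,v$, join each vertex of $u$ to each vertex of $v$ by the broken line that changes the coordinates in the natural order. Let $G$ be the union of these broken lines, including all vertices.

On such a line, (12) gives the color of $u$ while the first block changes, and the color of $v$ while the third block changes. In between, it gives one of these two. Hence each grid point $V\in G$ determines a unique label $u(V)$ of its color within $\|\cdot\|_1$-distance $2C_1\lambda$. On the line just considered, $u(V)\in\{u,v\}$.

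Let $\Omega$ be the open $w$-neighborhood of $G$. Each point of $\Omega$ has at least $n-1$ coordinates within $w$ of $\sigma(\mathbb Z+\frac12)$, so $\Omega$ does not meet $K^n$. Its distance from the old wells is at least $c\lambda/\sqrt\omega$. In particular, $\Delta\bar f\le-b_{j-1}$ on $\Omega$.

### 4.2 The new function

Take a smooth $\chi\ge0$, supported in $[-\frac34,\frac34]$ and equal to $1$ on $[-\frac14,\frac14]$, whose integer translates sum to $1$. On $\Omega$ put

$$\tilde\ell(x)=\sum_{\text{grid points }V\in G}\ell_{u(V)}(x)\prod_i\chi\Big(\frac{x_i-V_i}\sigma\Big).$$

Within $w$ of a line from $u$ to $v$, only grid points of that line contribute. There $\tilde\ell$ is a convex combination of $\ell_u$ and $\ell_v$, and

$$\|D^i(\tilde\ell-\ell_u)\|\le C\kappa\sigma^{-i},\qquad i=0,1,2. \tag{13}$$

**The top of the ridges.** Let $\psi$ be smooth and convex, with $\psi(t)=0$ for $t\le-\frac12$ and $\psi(t)=t$ for $t\ge\frac12$. Let $q\ge1$ be even, $1$-periodic and $C^{1,1}$, with $q''=-1$ on $(-\frac14,\frac14)$ and $q''=1$ on $(\frac14,\frac34)$. On $\Omega$ define

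$$Q(x)=C_2\kappa\sum_iq\Big(\frac{x_i}\sigma-\frac12\Big),\qquad T=H\psi\Big(\frac{\tilde\ell-\bar f}H-1\Big)+Q.$$

Thus $T=Q$ where $\tilde\ell-\bar f\le H/2$, and $\bar f+T=\tilde\ell-H+Q$ where $\tilde\ell-\bar f\ge3H/2$.

Where $\tilde\ell-\bar f\le3H/2$, estimates (10) and (13) give $\|D(\tilde\ell-\bar f)\|^2/H\le C\kappa/\sigma^2$. Also $\Delta Q\le-C_2\kappa/\sigma^2$ on $\Omega$. For a large constant $C_2$ we therefore have $T\ge2\kappa$ and

$$\Delta(\bar f+T)=(1-\psi')\Delta\bar f+\psi'\Delta\tilde\ell+\psi''\frac{\|D(\tilde\ell-\bar f)\|^2}H+\Delta Q\le-2.$$

**The sides of the ridges.** Let $Z$ be a maximal $\tau$-separated subset of $G$, and put

$$U(x)=A\sum_{\zeta\in Z}\Big(1+\frac{\|x-\zeta\|^2}{\tau^2}\Big)^{1-n/2}\chi\Big(\frac{\|x-\zeta\|}w\Big).$$

Here $A=\lambda^{2-3\varepsilon}$ for $j\ge2$, and $A$ is a large constant for $j=1$. By the bound on the old heights, $U\ge T+\kappa$ within distance $\tau$ of $G$.

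Without the cutoff, each summand is superharmonic. At most $C/\omega$ summands are nonzero at any point, and those affected by the cutoff have size $O(A\omega^{n-2})$. Hence

$$U\le CA,\qquad\Delta U\le\lambda,\qquad\|D^iU\|\le C\tau^{-i}(U+\lambda^5)\quad(i=1,2).$$

Define the smoothed minimum $R=U-\kappa\psi((U-T)/\kappa)$ on $\Omega$, and $R=0$ elsewhere. Then $R\in C^{1,1}$, and $0\le R\le\min\{U,T\}$ on $\Omega$. Within $\tau$ of $G$ we have $R=T$. Convexity of $\psi$ yields

$$\Delta(\bar f+R)\le(1-\psi')\Delta(\bar f+U)+\psi'\Delta(\bar f+T)\le-b_{j-1}+\lambda\quad\text{on }\Omega.$$

**The new wells.** Let $\Phi(r)=1-\frac{n-2}nr^2$ for $r\le1$ and $\Phi(r)=\frac2nr^{2-n}$ for $r\ge1$. The function $\Phi(\|x\|)$ is $C^{1,1}$ and superharmonic, and it is harmonic outside $B$. Put

$$\frac1\mu=\frac{2(n-2)H}{n\vartheta^2}+\frac{C_2\kappa}{\sigma^2},\qquad s=3\rho\mu. \tag{14}$$

For each label $u$ of height at least $\lambda^{2-\varepsilon}$, let $o_u=V_u+2\vartheta(1,\dots,1)$. With $r=\|x-o_u\|$, define the *hill*

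$$J_u(x)=\Big[H\Phi(r/\vartheta)-\frac{ns^2}{(n-2)\mu}\Phi(r/s)\Big]\chi(r/w).$$

Since $s<\vartheta$ and $s^2/\mu\asymp\omega^{12}\kappa$, the hills are nonnegative. Their supports are disjoint and lie in $\Omega$. Finally, set

$$f_j=\bar f+R+\sum_uJ_u.$$

On $B(o_u,\vartheta)$ we have $f_j=\ell_u-H+Q+J_u$. By (14), this is of the form (7) with the well $B(o_u,s)$. The gradients on this well fill the ball of radius $3\rho$ around $a_u+DQ(o_u)$, and $\|DQ(o_u)\|\le C\omega\rho$. Together with (11) and the maximality of the labels, this proves (A6).

Outside its well, a hill satisfies $\Delta J_u\le\lambda$, the error coming only from the cutoff. So $\Delta f_j\le-b_{j-1}+2\lambda\le-b_j$ outside $K^n$ and the wells.

For $j\ge2$, the old property (A5) and (13) give

$$\|DT\|\le\lambda^{1-2\varepsilon},\qquad\|D^2T\|\le\|D^2\bar f\|+C\kappa/\sigma^2.$$

Moreover,

$$\|D^2R\|\le\|D^2U\|+\|D^2T\|+C\|D(U-T)\|^2/\kappa,\qquad\|D^2J_u\|\le C/\mu.$$

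Inserting (5) proves (A1).

### 4.3 The new rule

A new run is accompanied by an old run $(\bar x,\bar\ell)$, its *guide*, whose old height is $\bar z$. Except as stated in 5. below, the guide receives the same input, $\bar\ell=\ell$. For a point $V$ and a label $u$, write

$$[V,u]=V+\mu(a(t)-a_u).$$

1. *Low motion.* We put $x=\bar x$ until $\bar z$ reaches $h$. Runs from ground states and from old wells begin in this way.

2. *Entry.* When $\bar z=h$, choose a label $u$ that is $1$-close to the guide. Pass from $\bar x$ to $[V_u+3w(1,\dots,1),u]$, and then to $[V_u,u]$. Each passage takes time $\lambda$. Continue with steps.

3. *Step.* At $[V,u]$, choose a label $v$ that is $1$-close to the current guide, and a vertex $V'$ of $v$ within $C\omega\lambda$ of $\bar x$. Pass to $[V',v]$ in time $\lambda$. Coordinate $i$ gets a share of this time proportional to $|V_i'-V_i|+\omega\lambda$.

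4. *Exit.* If $\bar z\le h/2$ at the beginning of a step, take $V'=V_v$ instead. After this step, perform the two passages of 2. backwards with the label $v$, and resume low motion.

5. *Start at the new well of $u$.* Follow (8) until $t=\vartheta/2$. Then pass to $[V_u,u]$ in time $\lambda$, changing the coordinate of $\nu$ last, and continue with steps. The guide is the old run that ends in $u$, continued with the input

$$\bar\ell_t(\xi)=\ell_t(\xi)+(1-\omega t/\rho)^+\big(\langle\delta,\xi-x(t)\rangle+\delta_0\big). \tag{15}$$

Here $\delta=a_u-a(0)$ and $\delta_0=(\ell_u-\ell_0)(x(0))$, so that $\bar\ell_0=\ell_u$. The formula for $f_j$ near $o_u$ gives $\|\delta\|\le4\rho$ and $\delta_0=O(\kappa)$.

During 3. and 5., the position $x(t)$ depends only on $a(t)$ and on earlier choices. So (15) is not circular.

### 4.4 Verification of the rule

We derive the following estimates on the largest interval on which the guide is a run and $z\le3H$. They give strict inequalities, so by continuity this interval is the whole run.

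**The guide is a run.** For low motion this follows from $z\le\bar z$. At all other times, the rule and (11) give

$$\|x-\bar x\|\le C\lambda,\qquad\bar z\ge h/4,\qquad z\le(1+C\sqrt\omega)\bar z.$$

If $\bar\ell=\ell$, the quantity $\bar d=\dot{\bar\ell}(\bar x)$ satisfies $\bar d=d+O(\lambda)$, and $\lambda\le C\sqrt{\omega\bar z}$.

The correction in (15) lasts for the time $\rho/\omega$. By (11), $\sqrt{\bar z}$ changes by at most $\lambda^{1-5\beta}$ in this time. So $\bar z\ge\frac12\lambda^{2-\varepsilon}$, and no exit occurs before the correction has vanished. During the correction,

$$|\bar d-d|\le4L\rho+C\lambda\le\sqrt{\omega\bar z}.$$

It changes the speed of the slope by $O(\omega)$ and the coefficients of the input by $O(\rho)$. The margin $b_{j-1}-b_j=2^{-j}$ absorbs all these errors.

**Consecutive labels are neighbors.** As $|d|\le C\sqrt H\ll\rho$, we have $|\bar d|\le(4L+1)\rho$. Between two consecutive choices of a label during steps, entry or start, at most the time $2\lambda$ elapses. So the two labels are $C_1$-close, with $C_1$ depending only on $L$. This fixes $C_1$.

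A step therefore stays within $Cs$ of its broken line in $G$. By (13), $\ell-\tilde\ell=O(\kappa)$ there. The same estimate holds during 5.

**Speed.** During entry, exit and the adjacent steps, the guide has height at most $2h$. It is then part of a ground run or a launch. So all these motions, as well as low motion and 5., have $\|\cdot\|_1$-speed at most some $L_0$ depending only on $n$.

In every other step, $\|V'-V\|_1\le(L_{j-1}+C\omega)\lambda$, where $L_{j-1}\ge L_0$ bounds the old speeds. By the choice of the time shares, we may take $L_j=L_{j-1}+C\omega_j$. Thus (A2) holds with $L=2L_0$.

**Heights during steps and 5.** These motions stay within $C\vartheta\ll\tau$ of $G$, where $R=T$. Put $z'=\ell(x)-\bar f(x)=(1+O(\sqrt\omega))\bar z$. Outside the hills,

$$z=z'-H\psi(z'/H-1)+O(\kappa)\in[h/8,\,2H].$$

On the support of a hill, $z=H-J_u+O(\kappa)$. Apart from the launch from that hill, all these motions keep distance at least $\vartheta/3$ from $o_u$. So $cH\le z\le2H$ there. The launch itself is covered by Lemma 3.3.

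On $B(x,s)$, estimates (10), (13) and $\|DJ_u\|\le CH/\vartheta$ give

$$\|a-Df_j\|\le C\rho\omega^{-7}\le\lambda^{1-2\beta}.$$

**Heights during low motion, entry and exit.** We claim that $B(x,s)$ meets no hill, and that $T=Q$ on $B(x,s)\cap\Omega$. There are two cases.

Suppose the guide is part of a ground run. Since $Ch^{(1+\beta)/2}\le w$, Lemma 3.2 shows that $n-3$ coordinates of $\bar x$ have distance at least $3w$ from $\sigma(\mathbb Z+\frac12)$. On the passage between $\bar x$ and $[V_u+3w(1,\dots,1),u]$, at least $n-4$ coordinates keep distance $2w$. So $B(x,s)$ misses $\Omega$ during low motion and during this passage. The other passage stays within $Cw$ of $V_u$. There $\tilde\ell=\ell_u$, and $u$ has height $O(h)\ll H$.

Suppose the guide is part of a launch from an old well. By (A3) and Lemma 3.3, all labels within $C\lambda$ of it have height $O(h)$. This proves the claim in the second case. Moreover, such labels exist only if $\bar z\ge ch$.

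By the claim and the estimates for $U$, we have on $B(x,s)$

$$0\le f_j-\bar f\le C\kappa,\qquad\|D(f_j-\bar f)\|\le C\kappa/\tau.$$

Hence $z\ge h/8$ during entry and exit. During low motion, either $z\ge ch$ or $f_j=\bar f$ on $B(x,s)$. With (10), this completes the proof of (A5).

**Properties (A3) and (A4).** By the above, heights $z\le s^2$ occur only in new launches and in low motion with $f_j=\bar f$ on $B(x,s)$. So (A4) follows from the previous stage and Lemma 3.3.

Within $2s$ of an old well, the function is unchanged and only low motion occurs. Within $2s$ of a new well, (7) holds, and we have seen that only its own launches come that close. This proves (A3).

### 4.5 Counting the labels

**Proof of Lemma 4.1.** Put $N_0=1$ and $r=\lambda_{j+1}$. Consider the states of stage $j\ge0$ with $z\ge h_{j+1}/4$ whose positions lie in a given ball of radius $4C_1r$.

By the rules, each of them satisfies an equation

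$$x=\xi+\Sigma a,$$

where $\Sigma$ is diagonal with entries in $[r^\beta,1]$. We show that the pairs $(\xi,\Sigma)$ lie in at most $CN_j\log(1/r)$ images of $[0,1]^2$ under $C$-Lipschitz maps.

- *Ground runs.* There are $O(\log(1/r))$ values of $u_k$. For each of them, Lemma 3.2 leaves $O(1)$ choices of $A_{k-1}$ and $A_k$. The passage has one parameter.
- *Launches from old wells.* By (A3) and (A4), only one well is involved. There are $2n$ directions and one parameter.
- *Entry and exit.* Here one of the preceding families is combined with one of $O(N_j)$ labels, and one parameter is added.
- *Steps.* There are $O(N_j)$ pairs of neighbors, and at most $n$ grid lines pass within $Cs_j$ of the ball. One parameter locates the point on the grid line. A second one describes the passage from $a_u$ to $a_v$.
- *Starts at new wells.* There are $O(N_j)$ wells, with $2n$ one-parameter families each.

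So the pairs $(\xi,\Sigma)$ are covered by $CN_jr^{-2}\log(1/r)$ balls of radius $r$. Each such ball determines the slope up to $Cr^{1-\beta}=C\rho_{j+1}$.

The values of $\ell$ at the center of the given ball lie in at most $r^{-2}$ intervals of length $\kappa_{j+1}$. For each covering ball and each interval, there are $O(1)$ labels of stage $j+1$, since no two labels are $1$-close. Hence $N_{j+1}\le N_j\lambda_{j+1}^{-5}$, and

$$N_j\le\prod_{i=1}^j\lambda_i^{-5}\le\lambda_j^{-5(1+\varepsilon)/\varepsilon}\le\lambda_j^{-6/\varepsilon}.\qquad□$$

This completes the induction and the proof of Proposition 3.4.

**Comments.**

1. By Theorems 2.1 and 3.1, the equivalence in [11, Thm. 4.6] carries over to local minimizers of all $C^{1,\alpha}$ programs, $0<\alpha\le1$, if and only if $\alpha=1$.

2. The example has no constraints, so no constraint qualification can restore the equivalence. By (i), neither can uniqueness of the global minimizer or quadratic growth.

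3. Our dimension tends to infinity as $\alpha\uparrow1$. We have not determined the critical exponent in a fixed dimension. Nor do we claim that the stationary point map $X$ of the example has the Aubin property.

4. Theorem 2.1 reduces the Aubin property of $X_{loc}$ for $C^{1,1}$ programs to a question about a locally single-valued map $X$. For such maps, the derivative criteria of [8, 11] are available.

## References

[1] S. Bates, W.B. Johnson, J. Lindenstrauss, D. Preiss and G. Schechtman. Affine approximation of Lipschitz functions and nonlinear quotients. *Geometric and Functional Analysis*, 9:1092–1127, 1999.

[2] M. Benko and R.T. Rockafellar. Primal-dual stability in local optimality. arXiv:2401.00601, 2024.

[3] M. Benko and R.T. Rockafellar. Variational sufficiency and solution stability in optimization. arXiv:2602.18796, 2026.

[4] A. Dontchev and R.T. Rockafellar. Characterizations of strong regularity for variational inequalities over polyhedral convex sets. *SIAM Journal on Optimization*, 6:1087–1105, 1996.

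[5] D. Drusvyatskiy, B.S. Mordukhovich and T.T.A. Nghia. Second-order growth, tilt stability, and metric regularity of the subdifferential. *Journal of Convex Analysis*, 21:1165–1192, 2014.

[6] H. Gfrerer and J.V. Outrata. Characterizations of the Aubin property of the KKT-mapping in composite optimization by SC derivatives and quadratic bundles. arXiv:2602.05684, 2026.

[7] S.-P. Han and O.L. Mangasarian. Exact penalty functions in nonlinear programming. *Mathematical Programming*, 17:251–269, 1979.

[8] B. Kummer. Lipschitzian inverse functions, directional derivatives and application in $C^{1,1}$ optimization. *Journal of Optimization Theory and Applications*, 70:559–580, 1991.

[9] P. Kenderov. Semi-continuity of set-valued monotone mappings. *Fundamenta Mathematicae*, 88:61–69, 1975.

[10] D. Klatte and B. Kummer. *Nonsmooth Equations in Optimization: Regularity, Calculus, Methods and Applications.* Kluwer, Dordrecht, 2002.

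[11] D. Klatte and B. Kummer. Strong Lipschitz stability of stationary solutions for nonlinear programs and non-polyhedral variational inequalities under MFCQ. Manuscript, October 2003.

[12] A.N. Kolmogorov and Ya.M. Barzdin. On the realization of networks in three-dimensional space. *Problemy Kibernetiki*, 19:261–268, 1967.

[13] A.B. Levy, R.A. Poliquin and R.T. Rockafellar. Stability of locally optimal solutions. *SIAM Journal on Optimization*, 10:580–604, 2000.

[14] J. Nash. $C^1$ isometric imbeddings. *Annals of Mathematics*, 60:383–396, 1954.

[15] S.M. Robinson. Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems. *SIAM Journal on Numerical Analysis*, 13:497–513, 1976.

[16] R.T. Rockafellar and R.J.-B. Wets. *Variational Analysis.* Springer, Berlin, 1998.
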